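\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Robust Statistical Classification with a Small Margin:\\ Sharp Error Exponents and Bernstein's Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Af\c{s}er proposed to classify a test sequence of length $n$ by running the robust test of Devroye, Gy\"orfi and Lugosi (DGL) on the empirical distributions of $M$ training sequences of length $N=\alpha n$. We determine how far the resulting bounds can be improved when the total variation margin $\Delta$ is small. For fixed alphabets, the best coefficient of $\Delta^2$ in a general bound on the error exponent is $\alpha/(5+2\alpha)$ for this classifier and $\alpha/(1+2\alpha)$ for arbitrary classifiers. Our main result concerns alphabets of large size $k$, and classifiers that tolerate the same mismatch between test and training sources as the DGL test. If $\Delta\to0$, $\alpha\to\infty$, $n\Delta^2\to\infty$ and $\ln M\le (n\Delta^2)^{o(1)}$, such classification has a sharp threshold at
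$k=N\Delta^2\ln(n\Delta^2)/(2\beta^2)$,
where $\beta=0.28016\ldots$ is Bernstein's constant. Below the threshold we construct a consistent classifier and find the exact power of $n\Delta^2$ in the logarithm of the minimax error. Above it, every classifier has worst-case error at least $1/2-o(1)$.
\end{abstract}

\section{Introduction}

In statistical classification, a test sequence must be attributed to one of $M$ sources that are known only through labeled training sequences. For a fixed alphabet, optimal error exponents in the Neyman--Pearson setting go back to Gutman \cite{Gutman}, and second order terms were obtained in \cite{Zhou}. Mismatch between test and training sources was studied in \cite{Hsu,Zhu}. For growing alphabets without mismatch, Kelly et al.\ \cite{Kelly} and Huang and Meyn \cite{Huang} determined when nearly uniform sources can be classified. The sample complexity for two arbitrary sources is known up to constants \cite{GP,GHP}, and up to logarithms for unequal training lengths \cite{KPS}. The robustness guarantee in \cite{GP} is stated in the $L^2$ distance.

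Af\c{s}er \cite{Afser} took a different route and used the empirical training distributions as the nominal distributions of the DGL test \cite{DGL}, which is robust in total variation. Let the test and training lengths be $n$ and $N=\alpha n$, let the alphabet have $k$ symbols, and let the sources be separated by $\Delta$. The first bound of \cite{Afser} has exponent $\alpha\Delta^2/(2(2+\sqrt\alpha)^2)$ and is informative only if $k<n\Delta^2/(2\ln 2)$. The second, intended for large alphabets and large $\alpha$, is informative only if $k<\Delta\sqrt N$. Both are stated without mismatch, but we will see that the classifier inherits the full robustness of the DGL test. It is therefore natural to ask how large the exponent and the alphabet can be for any classifier with this robustness.

The closest earlier results concern the estimation of total variation. Estimating it to accuracy $\Delta$ takes order $k/(\Delta^2\ln k)$ samples when $\Delta$ is not too small \cite{VV,JHW}; see \cite{CJKL} for the related testing problem. These results do not identify the leading constant, and a classifier built on them needs a test sequence of that length as well. We are interested in test sequences that may be far shorter.

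Our contributions are the following. For fixed alphabets we raise the exponent of \cite{Afser} to $\alpha\Delta^2/(5+2\alpha)$, and give an example showing that this coefficient is optimal for the DGL classifier. The optimal coefficient among all classifiers is $\alpha/(1+2\alpha)$. These two results are elementary, and their examples have no mismatch. The main result is for large alphabets with mismatch. For small $\Delta$ and large $\alpha$, we prove that the alphabet reduces the minimax exponent by the factor
\[
\exp\Big(-(2\beta^2\pm\eta)\frac{k}{N\Delta^2}\Big),
\]
up to constants depending on $\eta$. Here $\beta$ is Bernstein's constant, and $\eta$ can be made arbitrarily small by taking $\Delta$ small and $\alpha$ large. This yields the sharp threshold stated in the abstract.

The proofs follow the approximation method of \cite{LNS,CaiLow,WY,JHW}: a smooth surrogate is estimated without bias, and the dual problem supplies the priors for the converse. Bernstein's constant appears in this way in the work of Cai and Low \cite{CaiLow} on the $\ell_1$ norm of a bounded Gaussian mean. We take the use of the coordinates $\sqrt{p_1}\pm\sqrt{p_2}$ from \cite{JHW}, and complex analysis is used for Poisson mixtures in \cite{PW}. The new ingredients are weights that satisfy the robustness constraint with no loss in the constant, and matching priors that take the short test sequence into account.

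Section~\ref{sec:pre} contains the definitions. Section~\ref{sec:main} treats fixed alphabets, then the large alphabet classifier and its converse. Section~\ref{sec:end} lists what remains open. The four propositions are proved in the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Statistical Distances}
The alphabet $\cX$ has $k$ symbols. Total variation is
\[
V(P,Q)=\max_{A\subseteq\cX}(P-Q)(A)=\tfrac12\|P-Q\|_1 .
\]
We write $D(P\|Q)$ for relative entropy in nats, and $\chi^2(P\|Q)=\sum (P-Q)^2/Q$. Recall that $2V^2\le D\le\chi^2$.

\subsection{Robust Multiple Classification Problem}
We observe a test sequence of $n$ i.i.d.\ symbols from $Q$ and, for $i=1,\dots,M$, a training sequence of $N$ i.i.d.\ symbols from $P_i$. Here $M\ge2$, the sequences are independent, and all distributions are unknown. The empirical distributions are $\mu_n$ and $T_1,\dots,T_M$. For a margin $\Delta\in(0,1]$, hypothesis $\cH_i$ is the robustness condition of \cite{DGL},
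\begin{equation}\label{eq:H}
\cH_i:\qquad V(Q,P_i)\le\tfrac12\Big(\min_{j\ne i}V(P_i,P_j)-\Delta\Big).
\end{equation}
The \emph{matched} case $Q=P_i$ is the setting of \cite{Afser}. There, \eqref{eq:H} says that $P_i$ is at distance at least $\Delta$ from the other sources.

The worst-case error of a classifier is the supremum of the probability that it does not output $i$, over all $i$ and all distributions satisfying $\cH_i$. Let $P_e^*$ be the infimum of this error over all classifiers, which may be randomized and may know $\Delta$. We put
\[
\alpha=\frac Nn,\qquad s=\frac{k}{N\Delta^2}.
\]

\subsection{DGL Test}
Let $\cA$ consist of the sets $A_{i,j}=\{a:T_i(a)\ge T_j(a)\}$ for $i<j$. The DGL classifier of \cite{Afser} outputs an index $j$ that minimizes $\max_{A\in\cA}|T_j(A)-\mu_n(A)|$.

\subsection{Bernstein's Constant}
Let $E_d$ be the error of best uniform approximation of $|x|$ on $[-1,1]$ by polynomials of degree at most $d$. Bernstein \cite{Bernstein} proved that $\beta=\lim_{l\to\infty}2lE_{2l}$ exists, and its value is $0.280169\ldots$ \cite{VC}. He also proved (see \cite{Lubinsky}) that
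\begin{equation}\label{eq:beta}
\beta=\inf\Big\{\sup_{x\in\R}\big||x|-f(x)\big| : f\text{ is entire of exponential type at most }1\Big\}.
\end{equation}
We will also use that an entire function of exponential type at most $b$, with $|f|\le1$ on $\R$, satisfies \cite[Thm.~6.2.4]{Boas}
\begin{equation}\label{eq:growth}
|f(z)|\le e^{b|\im z|}.
\end{equation}

\section{Limits of DGL Test-Based Classification}\label{sec:main}

\subsection{Fixed Alphabet Case}
Assume $\cH_i$, and suppose that the DGL classifier outputs $j\neq i$. Since $\cA$ contains a set attaining $V(T_i,T_j)$, the triangle inequality gives $V(T_i,T_j)\le 2V(\mu_n,T_i)$. Fix a set $A_0$ with $(P_i-P_j)(A_0)=V(P_i,P_j)$. Then some $A\subseteq\cX$ satisfies
\[
(T_i-T_j)(A_0)-2(\mu_n-T_i)(A)\le0 .
\]
For fixed $A$, the left side has mean at least $\Delta$ by \eqref{eq:H}. It is a sum of independent terms: $N$ of range at most $3/N$, $N$ of range at most $1/N$, and $n$ of range at most $2/n$. Hoeffding's inequality \cite{Hoeffding} bounds the probability by $\exp(-2\Delta^2/(10/N+4/n))$, and we take a union bound over $A$ and $j$.

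The following example shows that nothing is lost for small $\Delta$. Let $\Delta\le1/4$, $b=\Delta/(10+4\alpha)$, $c=(1-\Delta)/2$, and
\[
Q=P_1=[c+2b,\ c-2b,\ \Delta-2b,\ 2b],\qquad P_2=[c-2b,\ c+2b,\ 2b,\ \Delta-2b].
\]
Then $V(P_1,P_2)=\Delta$. With $v=[1,-1,0,0]$ and $r$ slightly larger than $1$, consider
\[
\mu_n=Q+2\alpha rb\,v,\qquad T_1=P_1-3rb\,v,\qquad T_2=P_2+rb\,v .
\]
Here $A_{1,2}=\{2,3\}$ and $(2\mu_n-T_1-T_2)(A_{1,2})=(2+4\alpha)(1-r)b<0$. The classifier therefore outputs $2$ on a neighborhood of this triple. By the method of types, its error exponent is at most
$D(\mu_n\|Q)+\alpha D(T_1\|P_1)+\alpha D(T_2\|P_2)$.
As $r\downarrow1$, this tends to $2b^2(4\alpha^2+10\alpha)(1+O(\Delta))$. We have proved the following.

\begin{theorem}\label{thm:dgl}
The worst-case error of the DGL classifier is at most
\[
(M-1)2^k\exp\Big(-n\,\frac{\alpha\Delta^2}{5+2\alpha}\Big).
\]
For every $\alpha>0$ and $\Delta\le1/4$, there is a matched instance with $M=2$ and $k=4$ on which its error exponent, as $n\to\infty$ with $N/n\to\alpha$, is at most $(1+O(\Delta))\,\alpha\Delta^2/(5+2\alpha)$.
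\end{theorem}

The example exploits the jump of $A_{1,2}$ when $T_1(a)$ crosses $T_2(a)$. The nearest neighbor rule, which minimizes $V(\mu_n,T_j)$, has no such jump. Choose $A_0$ with $(Q-P_j)(A_0)=V(Q,P_j)$. If this rule outputs $j$, then $(\mu_n-T_j)(A_0)-(\mu_n-T_i)(A)\le0$ for some $A$. The mean of the left side is at least $V(Q,P_j)-V(Q,P_i)\ge\Delta$, and the three ranges are now $1/N$, $1/N$ and $2/n$.

For a converse, identify a binary distribution with its first entry and let $b=\Delta/(2+4\alpha)$. Compare the matched instances
\[
Q=P_1=\tfrac12+2\alpha b,\quad P_2=P_1-\Delta\qquad\text{and}\qquad Q=P_2=\tfrac12-2\alpha b,\quad P_1=P_2+\Delta .
\]
Under both, types $(\mu_n,T_1,T_2)$ tending to $(\frac12,\frac{1+\Delta}2,\frac{1-\Delta}2)$ occur with exponent $2b^2(4\alpha^2+2\alpha)(1+O(\Delta))$. Given the types, the data have the same law in the two instances. Any classifier thus has conditional error at least $1/2$ in one of them.

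\begin{theorem}\label{thm:fixed}
We have
\[
P_e^*\le(M-1)2^k\exp\Big(-n\,\frac{\alpha\Delta^2}{1+2\alpha}\Big).
\]
For $M=k=2$ and $\Delta\le1/4$, no sequence of classifiers has worst-case error exponent larger than $(1+O(\Delta))\,\alpha\Delta^2/(1+2\alpha)$, even on matched instances.
\end{theorem}

At $\alpha=1$, the coefficient of $\Delta^2$ is $1/18$ in \cite{Afser}, $1/7$ in Theorem~\ref{thm:dgl}, and $1/3$ in Theorem~\ref{thm:fixed}. The largest possible gain over the coefficient of \cite{Afser} is a factor of $9$, reached at $\alpha=1/16$.

\subsection{Large Alphabet Case: Implementation and Performance}
The bounds above become trivial once $s$ exceeds a constant. To go further, note that for $M=2$ the DGL classifier uses the sign of
$\sum_a\sigma_a\,(2\mu_n-T_1-T_2)(a)$,
where the weight $\sigma_a=\pm1$ estimates the sign of $P_1(a)-P_2(a)$. The bound $|\sigma_a|\le1$ is what limits the effect of mismatch. We will impose this bound only on the \emph{mean} of the weight, and let the weight itself be large.

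\begin{proposition}\label{prop:weights}
There is an absolute constant $C_0$ with the following property. For $0<\tau\le1/4$ and $\omega>0$, there is a real function $g$ on pairs of nonnegative integers with $g(j_1,j_2)=-g(j_2,j_1)$ and
\begin{equation}\label{eq:B}
|g|\le B:=\frac{16}{\tau}\exp\Big(\frac{(1+5\tau)^2\omega^2}{4(1-\tau)}\Big).
\end{equation}
For independent $X_i\sim\Poi(\lambda_i)$, its mean $F=\E g(X_1,X_2)$ satisfies $|F|\le1$ and
\begin{equation}\label{eq:loss}
|\lambda_1-\lambda_2|-(\lambda_1-\lambda_2)F\le(2\beta+C_0\tau)\frac{\sqrt{\lambda_1}+\sqrt{\lambda_2}}{\omega}+\frac{C_0}{\tau^2\omega^2}.
\end{equation}
\end{proposition}

Fix $\tau\in(0,1/4]$. Put $N'=(1-\tau)N$, $s'=s/(1-\tau)$, $m=\tau\min\{n,N\}/4$, and
\begin{equation}\label{eq:par}
\omega^2=s'\Big[\frac{(2\beta+C_0\tau)^2}{(1-2\tau)^2}+\frac{C_0\Delta}{\tau^3}\Big],\qquad R=1+\frac{C_1\sqrt{s'}}{\tau},
\end{equation}
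where $C_1$ is a large absolute constant. To compare sources $1$ and $2$, read disjoint blocks of independent Poisson lengths from the three sequences. If the sequences were infinite, this would give independent counts
\[
X_{ia}\sim\Poi(N'P_i(a)),\qquad U_a,U'_a\sim\Poi(mQ(a)),\qquad Z_a,Z'_a\sim\Poi\Big(m\frac{P_1(a)+P_2(a)}2\Big)
\]
for $i=1,2$ and $a\in\cX$. Define
\[
\sigma_a=\begin{cases}g(X_{1a},X_{2a})&\text{if }|\sqrt{U'_a}-\sqrt{Z'_a}|\le R,\\ \sgn(X_{1a}-X_{2a})&\text{otherwise,}\end{cases}
\qquad S=\sum_a\sigma_a(U_a-Z_a).
\]
The second case keeps large weights away from symbols on which the mismatch is large. Source $1$ wins if $S>0$, and source $2$ wins if $S<0$. Exchanging the sources reverses the sign of $S$.

\begin{proposition}\label{prop:duel}
If $V(P_1,P_2)-2V(Q,P_1)\ge\Delta$, then
$\Pr[S\le0]\le3\exp\big(-c_0\tau^2m\Delta^2/(BR)^2\big)$,
where $c_0>0$ is an absolute constant.
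\end{proposition}

The classifier compares every pair and outputs a source that wins all its comparisons, if there is one. A comparison reads $\Poi(2m)$ test symbols and $\Poi(N'+m)$ symbols of each of two training sequences. It runs out of data with probability at most $3e^{-c_\tau\min\{n,N\}}$, and we count this as a loss for both sources. By \eqref{eq:B} and \eqref{eq:par},
\[
(BR)^2\le C_\tau\exp\big((2\beta^2+O(\tau)+C_\tau\Delta)s\big).
\]
Taking $\tau$ small and summing over the $M-1$ comparisons of the true source gives the next theorem.

\begin{theorem}\label{thm:upper}
For every $\eta>0$ there are $c,C>0$, depending only on $\eta$, such that for all $M,k,n,N$ and $\Delta$,
\[
P_e^*\le6M\exp\Big(-c\,\min\{n,N\}\,\Delta^2\,e^{-(2\beta^2+\eta+C\Delta)s}\Big).
\]
\end{theorem}

\subsection{Large Alphabet Case: Converse}
We now show that the constant $2\beta^2$ cannot be reduced. Fix $0<\tau\le1/100$ and put
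\[
\Gamma=4\beta-21\tau,\qquad\epsilon=\frac{\Delta}{\Gamma},\qquad\kappa=\frac{\Gamma^2}{8(1+2\tau)},\qquad\lambda=\frac{(1+\tau)N}{k},\qquad\lambda_0=\frac{2n}{k}.
\]
Note that $\kappa\to2\beta^2$ as $\tau\to0$. Each symbol will receive an independent parameter $w=(\theta,t)\in\mathbb C^2$, which determines the unnormalized masses
\begin{equation}\label{eq:masses}
p_1=|1+\epsilon\theta|^2,\qquad p_2=|1-\epsilon\theta|^2,\qquad q=|1+\epsilon t|^2 .
\end{equation}
These are nonnegative for every complex $w$. With
\[
\ell_1(w)=2|\re\theta|-2|\re(t-\theta)|,\qquad \ell_2(w)=2|\re\theta|-2|\re(t+\theta)|,
\]
expanding the squares gives
\begin{equation}\label{eq:lin}
|p_1-p_2|-2|q-p_i|\ge2\epsilon\,\ell_i(w)-2\epsilon^2|w|^2 .
\end{equation}
Let $\mathsf P_w$ be the law of three independent Poisson counts with means $\lambda_0q$, $\lambda p_1$ and $\lambda p_2$. We need two priors that give $\ell_1$ and $\ell_2$, respectively, a large mean, and yet produce almost the same counts.

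\begin{proposition}\label{prop:priors}
There is $C_2=C_2(\tau)$ such that, if $\alpha,s\ge C_2$, there are probability measures $\Pi_1,\Pi_2$ on $\mathbb C^2$ with
\begin{equation}\label{eq:mom}
\E_{\Pi_i}\ell_i\ge4\beta-4\tau,\qquad|\E_{\Pi_i}\re\theta|\le\tau,\qquad|\E_{\Pi_i}\re t|\le\tau,\qquad\E_{\Pi_i}|w|^4\le C_2,
\end{equation}
whose mixtures $\nu_i=\int\mathsf P_w\,\Pi_i(dw)$ satisfy
\begin{equation}\label{eq:J}
k\,\chi^2(\nu_2\|\nu_1)\le J:=C_2\,n\Delta^2e^{-\kappa s}.
\end{equation}
\end{proposition}

The next proposition passes from these priors to normalized distributions and fixed lengths.

\begin{proposition}\label{prop:reduce}
There is $C_3=C_3(\tau)\ge C_2$ such that, if $M=2$, $\alpha,s\ge C_3$, $\Delta\le1/C_3$ and $n\Delta^2\ge1$, then
\[
P_e^*\ge\tfrac14e^{-2J}\qquad\text{and}\qquad P_e^*\ge\tfrac12-\sqrt J-C_3(\Delta+1/k).
\]
\end{proposition}

If $M>2$, let $P_3,\dots,P_M$ be the point mass at a spare symbol. They are at distance $1$ from $P_1$ and $P_2$, so $\cH_1$ and $\cH_2$ are unaffected. Giving up one symbol lowers $s$ by $1/(N\Delta^2)\le1$. If $s\le C_3+1$ or $n\Delta^2<1$, we use instead the known binary sources $(1\pm\Delta)/2$. For these, the Bhattacharyya lower bound gives $P_e^*\ge\frac14(1-\Delta^2)^n\ge\frac14e^{-2n\Delta^2}$. Choosing $\tau$ with $\kappa\ge2\beta^2-\eta$ proves the converse.

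\begin{theorem}\label{thm:lower}
For every $\eta>0$ there is $C$, depending only on $\eta$, such that for all $M\ge2$, $k\ge3$, $\Delta\le1/C$ and $N\ge Cn$,
\[
P_e^*\ge\frac1C\exp\Big(-C\,n\Delta^2\,e^{-(2\beta^2-\eta)s}\Big).
\]
\end{theorem}

Suppose now that $s=(r+o(1))\ln(n\Delta^2)$. If $2\beta^2r<1$, we apply Theorems~\ref{thm:upper} and~\ref{thm:lower} with $\eta$ arbitrarily small. If $2\beta^2r>1$, we choose $\tau$ with $\kappa r>1$. Then $J\to0$, and the second bound of Proposition~\ref{prop:reduce} applies. This gives the threshold.

\begin{corollary}\label{cor:main}
Let $\Delta\to0$, $N/n\to\infty$, $n\Delta^2\to\infty$ and $\ln M\le(n\Delta^2)^{o(1)}$. Suppose that
\[
\frac{k}{N\Delta^2\ln(n\Delta^2)}\to r\in(0,\infty).
\]
If $r<1/(2\beta^2)=6.369\ldots$, then
\[
P_e^*=\exp\big(-(n\Delta^2)^{1-2\beta^2r+o(1)}\big)\to0 .
\]
If $r>1/(2\beta^2)$, then $\liminf P_e^*\ge1/2$.
\end{corollary}

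Theorem~\ref{thm:lower} also bears on the sub-quadratic alphabet growth discussed in \cite{Afser}. Longer training sequences cannot increase $P_e^*$, so the theorem may be applied with $\max\{N,\lceil Cn\rceil\}$ in place of $N$. For a small fixed $\Delta$ and $N=O(n)$, it follows that $P_e^*$ stays bounded away from zero whenever $k/(n\ln n)\to\infty$. In this regime, alphabets of size $n^{1+c}$ with $c>0$ can be handled only by giving up the robustness \eqref{eq:H}. This converse uses mismatch, so it does not conflict with the matched results of \cite{Kelly,Huang,GP}.

\section{Concluding Remarks}\label{sec:end}
For small margins, we have found the best coefficient in the error exponent of DGL test-based classification and of classification in general. For small margins and long training sequences, we have also found, to first order, the largest alphabet on which the robustness of the DGL test can be retained. We have not determined the threshold constant for fixed $\Delta$, for bounded $\alpha$, or when $\ln M$ is a positive power of $n\Delta^2$. The constants $c$ and $C$ were not optimized, and we make no claim about the large alphabet classifier at practical lengths.

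\section{Appendix}

\subsection{Proof of Proposition \ref{prop:weights}}
In this proof, $C$ denotes absolute constants.

\emph{Step 1: one variable.} We construct an odd entire function $\Phi$, real on $\R$, with
\begin{equation}\label{eq:Phi}
|\Phi(z)|\le e^{|\im z|},\qquad x(1-\Phi(x))\le2\beta\quad(x\ge0).
\end{equation}
Let $p$ be the best approximation of degree at most $2l$ to $|x|$ on $[-1,1]$, and write $E=E_{2l}$. The polynomial $p$ is even, and $p(\sqrt y)$ is the best approximation of degree at most $l$ to $\sqrt y$ on $[0,1]$. By the alternation theorem, $|x-p(x)|=E$ at $l+2$ points of $[0,1]$. The derivative $1-p'(x)$ has at most $l+1$ monomials, so by Descartes' rule it has at most $l$ positive zeros. Hence $0$ is one of the $l+2$ points. Since $x-p(x)$ is increasing at $0$, we get $p(0)=E$.

Thus $f(x)=(p(x)-E)/x$ is an odd polynomial with $0\le x(1-f(x))\le2E$ on $[0,1]$. In particular, $|f|\le1$ on $[E,1]$. Let $f^*=\max_{[-1,1]}|f|$. Bernstein's inequality states that $|f'(x)|\le2lf^*/\sqrt{1-x^2}$. As $f(0)=0$ and $2lE\to\beta<1/2$, it gives $|f|\le f^*/2$ on $[0,E]$ for large $l$. Therefore $f^*\le1$.

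The functions $\Phi_l(z)=f(\sin(z/2l))$ now satisfy \eqref{eq:growth} with $b=1$. Also, $2l\sin(x/2l)(1-\Phi_l(x))\le4lE$ for $0\le x\le\pi l$. By Montel's theorem a subsequence converges locally uniformly, and its limit satisfies \eqref{eq:Phi}.

\emph{Step 2: two variables.} Let $\phi(z)$ be the multiple of $\int_0^z(\sin(y/8)/y)^4\,dy$ with $\phi(+\infty)=1$, and let $\psi(z)=(\sin(\tau z)/(\tau z))^2$. Their exponential types are $1/2$ and $2\tau$. For $x>0$ both take values in $[0,1]$, and
\[
1-\phi(x)\le C/x^2,\qquad\psi(x)\le(\tau x)^{-2},\qquad1-\psi(x)\le\tau x .
\]
Define
\begin{gather*}
w_1=\psi(u)(1-\psi(v)),\qquad w_2=\psi(v)(1-\psi(u)),\qquad w_0=\psi(u)\psi(v)+(1-\psi(u))(1-\psi(v)),\\
h(u,v)=w_0\,\phi(u)\phi(v)+w_1\,\Phi(u)\phi(\tau v)+w_2\,\Phi(v)\phi(\tau u).
\end{gather*}
The function $h$ is entire, symmetric, and odd in each variable. On $\R^2$ the $w_i$ are nonnegative and sum to $1$, so $|h|\le1$ there. By \eqref{eq:growth} and \eqref{eq:Phi}, with the Euclidean norm,
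\begin{equation}\label{eq:hgrowth}
|h(u,v)|\le4\exp\big((1+5\tau)\|(\im u,\im v)\|\big).
\end{equation}
For $0<u\le v$ we have $w_0\le\psi(v)+\tau u$, and hence
\begin{align*}
w_0\,uv\,(1-\phi(u)\phi(v))&\le\psi(v)v^2+\tau u\cdot uv\cdot2C/u^2\le\tau^{-2}+2C\tau v,\\
w_1\,uv\,(1-\Phi(u)\phi(\tau v))&\le uv(1-\Phi(u))+uv(1-\phi(\tau v))\le2\beta v+C\tau^{-2},\\
w_2\,uv\,(1-\Phi(v)\phi(\tau u))&\le2\psi(v)v^2\le2\tau^{-2}.
\end{align*}
Adding these bounds and using oddness in $u$, we obtain
\begin{equation}\label{eq:hloss}
|uv|-uv\,h(u,v)\le(2\beta+C_0\tau)v+C_0\tau^{-2}\qquad(|u|\le v).
\end{equation}

\emph{Step 3: an unbiased estimator.} Put
\[
F(\lambda_1,\lambda_2)=h\big(\omega(\sqrt{\lambda_1}-\sqrt{\lambda_2}),\ \omega(\sqrt{\lambda_1}+\sqrt{\lambda_2})\big).
\]
The right side is even in each square root, so $F$ is entire in $(\lambda_1,\lambda_2)$. It is antisymmetric, $|F|\le1$ for $\lambda_1,\lambda_2\ge0$, and \eqref{eq:hloss} gives \eqref{eq:loss}. Define $g$ by the Taylor expansion
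\[
e^{\lambda_1+\lambda_2}F(\lambda_1,\lambda_2)=\sum_{j_1,j_2\ge0}g(j_1,j_2)\frac{\lambda_1^{j_1}\lambda_2^{j_2}}{j_1!\,j_2!}.
\]
Then $g$ is real and antisymmetric, and $\E g(X_1,X_2)=F$.

It remains to bound $g$. For complex $\lambda_i$ let $y_i=\im\sqrt{\lambda_i}$, so that $\re\lambda_i=|\lambda_i|-2y_i^2$. The exponent in \eqref{eq:hgrowth} is
\[
\sqrt2(1+5\tau)\omega\|y\|\le2(1-\tau)\|y\|^2+\frac{(1+5\tau)^2\omega^2}{4(1-\tau)} .
\]
Consequently,
$|e^{\lambda_1+\lambda_2}F|\le\frac{\tau B}{4}\prod_{i=1}^2e^{|\lambda_i|-2\tau y_i^2}$.
Apply Cauchy's formula on the circles $\lambda_i=j_ie^{\mathrm i\vartheta}$, $|\vartheta|\le\pi$, where $y_i^2=j_i\sin^2(\vartheta/2)\ge j_i\vartheta^2/\pi^2$. A coordinate with index $j\ge1$ contributes a factor at most
\[
\frac{j!\,e^j}{j^j}\cdot\frac1{2\pi}\int_\R e^{-2\tau j\vartheta^2/\pi^2}d\vartheta\le e\sqrt{\frac{\pi}{8\tau}}\le\frac2{\sqrt\tau},
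\]
because $j!\le e\sqrt j\,(j/e)^j$. A coordinate with index $0$ is evaluated at $0$ and contributes $1$. Thus $|g|\le B$. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:duel}}
Fix a symbol and omit it from the notation. Let $q,p_1,p_2$ be its probabilities, and put
\[
\bar p=\tfrac12(p_1+p_2),\qquad d=p_1-p_2,\qquad G=2(q-\bar p),\qquad L=|d|-2|q-p_1| .
\]
The assumption says that $\sum_aL_a\ge2\Delta$. Since $G=d+2(q-p_1)$,
\begin{equation}\label{eq:basic}
Gf\ge L-(|d|-df)\qquad\text{whenever }|f|\le1 .
\end{equation}
Let $F=\E g(X_1,X_2)$. By \eqref{eq:loss}, the Cauchy--Schwarz inequality and \eqref{eq:par},
\begin{equation}\label{eq:bias}
\sum_a(|d_a|-d_aF_a)\le\frac{2(2\beta+C_0\tau)\Delta\sqrt{s'}}{\omega}+\frac{C_0\Delta^2s'}{\tau^2\omega^2}\le2\Delta-3\tau\Delta .
\end{equation}

\emph{The sign weight.} Let $\varsigma=1$ if $d\ge0$, and $\varsigma=-1$ otherwise. Put $\xi=\varsigma\sgn(X_1-X_2)$, $G'=\varsigma G$ and $W_0=|d|(1-\xi)$. Then $L=\min\{G',2|d|-G'\}$. Also $\E\xi\ge0$, because Poisson laws increase stochastically with their mean. We claim that
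\[
G\sgn(X_1-X_2)=\xi G'\ge L-W_1,\qquad\text{where}\quad
W_1=\begin{cases}0&\text{if }G'\le0,\\ W_0&\text{if }0<G'<2|d|,\\ 2(W_0-\E W_0)&\text{otherwise.}\end{cases}
\]
In the first case, $\xi G'\ge G'=L$. The second case is \eqref{eq:basic}. In the third,
$\xi G'-L=(1+\xi)G'-2|d|\ge2|d|\xi\ge2|d|(\xi-\E\xi)=-W_1$.

Let $I$ be the indicator of $|\sqrt{U'}-\sqrt{Z'}|\le R$. The claim, \eqref{eq:basic} with $f=F$, and $|d|-dF\ge0$ give
\begin{equation}\label{eq:W}
G\sigma\ge L-(|d|-dF)-W,\qquad W=IG\,(F-g(X_1,X_2))+(1-I)W_1 .
\end{equation}

\emph{Fluctuations of $W$.} For a Poisson variable $X$, the Chernoff bound gives $\Pr[|\sqrt X-\sqrt{\E X}|\ge x]\le2e^{-x^2}$. Let $\zeta$ be the sum of $|\sqrt X-\sqrt{\E X}|$ over $X=X_1,X_2,U',Z'$. Its sub-Gaussian norm $\|\zeta\|_{\rm sg}$ is bounded by an absolute constant.

Put $\delta=\sqrt m\,|\sqrt q-\sqrt{\bar p}|$. Then $|G|\le4\delta\sqrt{(q+\bar p)/m}$, and $I=1$ implies $\delta\le R+\zeta$. Further, $\xi\ne1$ implies $\sqrt{N'}|\sqrt{p_1}-\sqrt{p_2}|\le\zeta$, and so
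\begin{equation}\label{eq:d}
|d|\le2\zeta\sqrt{\bar p/N'}\qquad\text{on }\{\xi\ne1\}.
\end{equation}
Hence $0\le W_0\le4\zeta\sqrt{\bar p/N'}$. As $B,R\ge1$ and $m\le N'$, we obtain
\begin{equation}\label{eq:sg}
\|W\|_{\rm sg}\le CBR\sqrt{(q+\bar p)/m}
\end{equation}
with an absolute constant $C$.

\emph{Mean of $W$.} Since $I$ is independent of $(X_1,X_2)$, we have $\E W=0$ unless $0<G'<2|d|$. In that case $|q-\bar p|<|d|$, so $\delta\le|d|\sqrt{m/\bar p}$. If moreover $\xi\ne1$ and $I=0$, then \eqref{eq:d} gives $R<\delta+\zeta\le3\zeta$. Therefore
\[
\E W\le4\sqrt{\bar p/N'}\;\E[\zeta\mathbf 1\{\zeta>R/3\}]\le12\,\E[\zeta^2]\,\sqrt{\bar p/N'}\,/R .
\]
Since $\sum_a\sqrt{\bar p_a/N'}\le\Delta\sqrt{s'}$, a large enough $C_1$ ensures that $\sum_a\E W_a\le\tau\Delta$.

\emph{Conclusion.} By \eqref{eq:bias} and \eqref{eq:W},
$\sum_aG_a\sigma_a\ge2\tau\Delta-\sum_a(W_a-\E W_a)$.
The $W_a$ are independent, so the last sum exceeds $x$ with probability at most $2\exp(-cx^2/\sum_a\|W_a\|_{\rm sg}^2)$ for an absolute $c>0$ \cite[Sec.~2.6]{Vershynin}. By \eqref{eq:sg}, we have $\sum_aG_a\sigma_a\ge\tau\Delta$ except with probability $2\exp(-c_0\tau^2m\Delta^2/(BR)^2)$.

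Condition on such weights. They are independent of the counts $U_a,Z_a$. For $0\le x\le1/B$,
\[
\ln\E[e^{-xS}\mid\sigma]=m\sum_a\big[q_a(e^{-x\sigma_a}-1)+\bar p_a(e^{x\sigma_a}-1)\big]\le-\tfrac12mx\tau\Delta+2mx^2B^2 .
\]
Taking $x=\tau\Delta/(8B^2)$ gives $\Pr[S\le0\mid\sigma]\le\exp(-m\tau^2\Delta^2/(32B^2))$. We may assume $c_0\le1/32$, which completes the proof. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:priors}}
Constants in this proof may depend on $\tau$. We use the Fourier transform $\hat\Xi(\xi)=\int e^{\mathrm i\xi x}\,\Xi(dx)$, and write $f_+,f_-\ge0$ for the positive and negative parts of $f$.

\emph{Step 1: a function without low frequencies.} There is a real even Schwartz function $\rho$ with
\begin{equation}\label{eq:rho}
\hat\rho=0\text{ near }[-1,1],\qquad\int\rho_+=\int\rho_-=1,\qquad\int|x|\rho(x)\,dx\ge2\beta-\tau .
\end{equation}
Indeed, suppose that $|\int|x|\rho|\le b\|\rho\|_1$ for all real Schwartz $\rho$ whose transform vanishes near $[-1,1]$. By the Hahn--Banach theorem, there is $u\in L^\infty$ with $\|u\|_\infty\le b$ such that $|x|-u$ annihilates all these $\rho$. The tempered distribution $|x|-u$ then has spectrum in $[-1,1]$. By the Paley--Wiener--Schwartz theorem, it agrees almost everywhere with an entire function of exponential type at most $1$. So $b\ge\beta$ by \eqref{eq:beta}.

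Hence some such $\rho$ has $\int|x|\rho>(\beta-\tau/2)\|\rho\|_1$. Its even part has the same property. Scaling to $\|\rho\|_1=2$ and using $\int\rho=0$ gives \eqref{eq:rho}.

\emph{Step 2: a smoothing kernel.} For every $\tau'>0$ there is a real even Schwartz function $K$ with
\begin{equation}\label{eq:K}
\hat K=1\text{ near }0,\qquad\|xK'\|_1\le1+\tau',\qquad\|K'\|_1\le\tau' .
\end{equation}
Let $\varphi$ be the standard normal density, for which $\|x\varphi'\|_1=1$. Let $\upsilon$ be real, even, smooth, compactly supported, and equal to $1$ near $0$. Take $K=\varphi+K_0$, where $\hat K_0(\xi)=(1-e^{-\xi^2/2})\upsilon(\xi/r)$.

The quantity $\|xK_0'\|_1$ is invariant under dilations that preserve the $L^1$ norm. One such dilation of $K_0$ has transform $(1-e^{-r^2\xi^2/2})\upsilon(\xi)$, which tends to $0$ in the Schwartz space as $r\to0$. The first two properties in \eqref{eq:K} therefore hold for small $r$. Dilating $K$ preserves them and makes $\|K'\|_1$ as small as we wish.

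\emph{Step 3: the main parts of the priors.} Let $\widetilde K_\theta(t)=K(t+\theta)-K(t-\theta)$, which is odd in $t$. On $\R^2$ define
\[
\Sigma_1(d\theta,dt)=\rho_+(\theta)\,d\theta\,\delta_\theta(dt)+\rho_-(\theta)\,(\widetilde K_\theta)_+(t)\,d\theta\,dt ,
\]
where $\delta_\theta$ is the point mass at $\theta$. Let $\Sigma_2$ be the image of $\Sigma_1$ under $t\mapsto-t$. The two measures have equal mass and finite moments of all orders, and both are invariant under $w\mapsto-w$.

Writing $\widetilde K_\theta$ as an integral of $K'$ gives
\[
\|\widetilde K_\theta\|_1\le2\tau'|\theta|,\qquad\int|t\widetilde K_\theta(t)|\,dt\le2(1+\tau')|\theta|+\tau'\theta^2 .
\]
So $1\le\Sigma_1(\R^2)\le1+\tau'\int|\theta|\rho_-$. Since $\ell_1=2|\theta|$ when $t=\theta$, and $\ell_1\ge-2|t|$ always,
\[
\int\ell_2\,d\Sigma_2=\int\ell_1\,d\Sigma_1\ge2\int|\theta|\rho-\tau'\int(2|\theta|+\theta^2)\rho_- .
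\]
By \eqref{eq:rho}, we can fix $\tau'$ so small that
\begin{equation}\label{eq:gap}
\int\ell_i\,d\Sigma_i\ge(4\beta-3\tau)\,\Sigma_i(\R^2).
\end{equation}
Fix also $b\in(0,1]$ with $\hat K=1$ near $[-b,b]$, and put $\Xi^0=\delta_0-K(x)\,dx$. All these objects depend only on $\tau$. Using $\rho_+=\rho+\rho_-$, we have for bounded measurable $f$
\begin{align}
\int f\,d(\Sigma_1-\Sigma_2)={}&\int[f(x,x)-f(x,-x)]\,\rho(x)\,dx\nonumber\\
&+\iint[f(\theta,x+\theta)-f(\theta,x-\theta)]\,\Xi^0(dx)\,\rho_-(\theta)\,d\theta .\label{eq:diff}
\end{align}
In each term, $x$ is integrated against a measure without low frequencies.

\emph{Step 4: moving the integrals off the real line.} Let $\Xi$ be a signed measure on $\R$ with $\int(1+|x|)^5d|\Xi|<\infty$ and $\hat\Xi=0$ near $[-b_0,b_0]$, where $b_0>0$. We claim that for every $Y\ge1$ there is a complex measure $\Xi_Y$ on the lines $\im z=\pm Y$ with
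\begin{equation}\label{eq:shift}
\int(1+|z|)^5\,d|\Xi_Y|\le Ce^{-b_0Y},\qquad\int f\,d\Xi=\int f\,d\Xi_Y .
\end{equation}
Here $C$ does not depend on $Y$, and $f(z)$ is any polynomial times $e^{-c_1z^2+c_2z}$ with $c_1>0$.

Choose $b_0<b_1<b_2$ with $\hat\Xi=0$ on $[-b_2,b_2]$. Let $u$ be smooth, equal to $0$ on $(-\infty,b_1]$ and to $1$ on $[b_2,\infty)$. Let $G^\pm$ be the Schwartz functions with transforms $u(\pm\xi)e^{\mp Y\xi}$. Translate the measure $\Xi*G^\pm$ to the line $\R\mp\mathrm iY$, and let $\Xi_Y$ be the sum of the two. For real $\xi$,
\[
\int e^{\mathrm i\xi z}\,\Xi_Y(dz)=\hat\Xi(\xi)\,(u(\xi)+u(-\xi))=\hat\Xi(\xi).
\]
Each allowed $f$ can be written as $f(z)=\int e^{\mathrm i\xi z}\check f(\xi)\,d\xi$ for all complex $z$, where $\check f$ has Gaussian decay. The identity in \eqref{eq:shift} follows by Fubini's theorem.

The derivatives of order at most $7$ of the transforms of $G^\pm$ have $L^1$ norm at most $CY^7e^{-b_1Y}$. Hence $|G^\pm(x)|\le CY^7e^{-b_1Y}(1+|x|)^{-7}$. The first integral in \eqref{eq:shift} is therefore at most $CY^{12}e^{-b_1Y}$. Since $b_1>b_0$, the claim follows.

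\emph{Step 5: the priors.} Let $\pi_j(z)=e^{-z^2}z^{2j}/j!$. For $j=(j_0,j_1,j_2)$, put $f_j(w)=\prod_{i=0}^2\pi_{j_i}(z_i)$, where
\[
z_0=\sqrt{\lambda_0}(1+\epsilon t),\qquad z_1=\sqrt\lambda(1+\epsilon\theta),\qquad z_2=\sqrt\lambda(1-\epsilon\theta).
\]
For real $w$ we have $f_j(w)=\mathsf P_w(j)$. For all complex $w$ we have $\mathsf P_w(j)=\prod_i\pi_{j_i}(|z_i|)$.

Take $Y=\kappa s$, which is at least $1$ if $C_2$ is large. In \eqref{eq:diff} with $f=f_j$, use Step 4 to replace $\rho$ by $\rho_Y$ and $\Xi^0$ by $\Xi^0_{Y/b}$. Then write each difference as an integral of $\partial_tf_j$. This gives
\begin{equation}\label{eq:rep}
\int\mathsf P_w(j)\,d(\Sigma_1-\Sigma_2)=\int\partial_tf_j\,d\Lambda .
\end{equation}
The complex measure $\Lambda$ does not depend on $j$. With $r$ ranging over $[-1,1]$, it is the image of $z\,\rho_Y(dz)\,dr$ under $w=(z,rz)$, plus the image of $\theta\rho_-(\theta)\,d\theta\,\Xi^0_{Y/b}(dz)\,dr$ under $w=(\theta,z+r\theta)$. By \eqref{eq:shift},
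\begin{equation}\label{eq:Lam}
\int(1+|w|)^4\,d|\Lambda|\le Ce^{-Y},\qquad\text{and}\qquad|\im\theta|\le Y,\quad|\im t|\le Y/b\quad\text{on the support of }\Lambda .
\end{equation}
We add a multiple of $|\Lambda|$ to both main parts:
\[
\Pi_i=\big(\Sigma_i+c_*e^Y|\Lambda|\big)/Z_*,
\]
where $Z_*\ge1$ is the common normalizing constant. By \eqref{eq:gap}, \eqref{eq:Lam} and the symmetry of $\Sigma_i$, a small $c_*=c_*(\tau)>0$ gives \eqref{eq:mom} for every $Y\ge1$.

\emph{Step 6: the divergence.} By \eqref{eq:rep},
\[
\nu_1(j)-\nu_2(j)=\frac1{Z_*}\int\partial_tf_j\,d\Lambda,\qquad\text{while}\qquad\nu_1(j)\ge\frac{c_*e^Y}{Z_*}\int\mathsf P_w(j)\,d|\Lambda| .
\]
Note that $\partial_tf_j(w)=0$ whenever $\mathsf P_w(j)=0$. With the convention $0/0=0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:chi}
\chi^2(\nu_2\|\nu_1)\le\frac{e^{-Y}}{c_*}\int\sum_j\frac{|\partial_tf_j(w)|^2}{\mathsf P_w(j)}\,d|\Lambda| .
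\end{equation}
For $y=\im z$, we have $|\pi_j(z)|=e^{2y^2}\pi_j(|z|)$. Also $\pi_j'(0)=0$, and for $z\ne0$,
\[
\pi_j'(z)=\frac{2(j-z^2)}{z}\,\pi_j(z),\qquad\sum_j|j-z^2|^2\pi_j(|z|)=|z|^2(1+4y^2).
\]
With $y_i=\im z_i$, the sum in \eqref{eq:chi} is therefore at most
\[
4\lambda_0\epsilon^2(1+4y_0^2)\,e^{4(y_0^2+y_1^2+y_2^2)}\le4\lambda_0\epsilon^2\exp\big(8\epsilon^2Y^2(\lambda+\lambda_0/b^2)\big).
\]
If $\alpha\ge2/(\tau b^2)$, then $\lambda+\lambda_0/b^2\le(1+2\tau)N/k$, and the last exponent is at most $Y^2/(\kappa s)=Y$. By \eqref{eq:Lam} and \eqref{eq:chi},
\[
\chi^2(\nu_2\|\nu_1)\le C\lambda_0\epsilon^2e^{-2Y}e^{Y}=\frac{2C}{\Gamma^2}\cdot\frac{n\Delta^2}{k}\,e^{-\kappa s},
\]
which is \eqref{eq:J}. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:reduce}}
Constants $C$ in this proof depend on $\tau$ but not on $C_3$, which is chosen last. Under the law $\mathbb P_i$, draw the parameters $w_a$, $a\in\cX$, independently from $\Pi_i$, and then draw the counts of each symbol from $\mathsf P_{w_a}$. Let $Q,P_1,P_2$ be the distributions obtained by normalizing the masses \eqref{eq:masses}.

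\emph{Valid instances.} Write $\langle\cdot\rangle$ for the average over the $k$ symbols. Let $\cG_i$ be the event
\[
\langle\ell_i\rangle\ge4\beta-5\tau,\qquad|\langle\re\theta\rangle|\le2\tau,\qquad|\langle\re t\rangle|\le2\tau,\qquad\langle|w|^2\rangle\le\tau/\epsilon .
\]
On $\cG_i$, each of $\langle q\rangle$, $\langle p_1\rangle$, $\langle p_2\rangle$ is within $5\tau\epsilon$ of $1$. Normalization thus moves each of the vectors $q/k$, $p_1/k$, $p_2/k$ by at most $5\tau\epsilon$ in the norm $\|\cdot\|_1$. By \eqref{eq:lin},
\[
\|P_1-P_2\|_1-2\|Q-P_i\|_1\ge2\epsilon(4\beta-5\tau)-2\tau\epsilon-30\tau\epsilon=2\epsilon\Gamma=2\Delta .
\]
So $\cG_i$ implies $\cH_i$. By \eqref{eq:mom} and the inequalities of Chebyshev and Markov, $\mathbb P_2[\cG_2^c]\le C(1/k+\Delta)$.

\emph{Fixed lengths.} Given parameters in $\cG_i$, the three total counts are Poisson. For small $\Delta$, their means are at least $3n/2$, $(1+\tau/2)N$ and $(1+\tau/2)N$. They are therefore at least $n$, $N$ and $N$, except with probability $C/n\le C\Delta$. When they are, we order each sample at random and truncate it to the required length. Given the parameters and the totals, this produces independent i.i.d.\ sequences from $Q$, $P_1$ and $P_2$.

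Apply to these sequences a classifier with worst-case error $p_e$. Let $\cD$ be the event that the totals suffice and the output is $2$. Then
\begin{equation}\label{eq:two}
\mathbb P_1[\cG_1\cap\cD]\le p_e,\qquad\mathbb P_2[\cD]\ge1-p_e-C(1/k+\Delta).
\end{equation}

\emph{Change of measure.} Under a third law $\mathbb P_*$, draw the counts of each symbol from $\nu_2$, and then draw its parameter from the conditional law under $\mathbb P_1$ given those counts. The event $\cD$ depends only on the counts and on auxiliary randomness, so $\mathbb P_*[\cD]=\mathbb P_2[\cD]$. The symbols remain independent, and the likelihood ratio of one symbol with respect to $\mathbb P_1$ is $\nu_2/\nu_1$. Hence
\[
D(\mathbb P_*\|\mathbb P_1)=kD(\nu_2\|\nu_1)\le J .
\]
For any function $u$ of one parameter, the Cauchy--Schwarz inequality and \eqref{eq:J} give
\[
|\E_*u-\E_{\Pi_1}u|^2\le\chi^2(\nu_2\|\nu_1)\,\E_{\Pi_1}u^2\le\frac{C_2}{\alpha s}\,\E_{\Pi_1}u^2 .
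\]
If $C_3$ is large, the means of $\ell_1$, $\re\theta$ and $\re t$ thus change by at most $\tau/2$. The mean of $|w|^2$ stays bounded, by the fourth moment bound in \eqref{eq:mom}. The inequalities of Chebyshev and Markov now give $\mathbb P_*[\cG_1^c]\le C(1/k+\Delta)$. With \eqref{eq:two}, and after enlarging $C$,
\[
\mathbb P_*[\cG_1\cap\cD]\ge1-p_e-\delta,\qquad\delta=C(1/k+\Delta).
\]
Since $k=s\alpha n\Delta^2\ge C_3$, choosing $C_3\ge8C$ makes $\delta\le1/4$.

Pinsker's inequality gives $1-2p_e-\delta\le\sqrt{J/2}$, which implies the second bound. The first bound is trivial if $p_e>1/4$. Otherwise $\mathbb P_*[\cG_1\cap\cD]\ge1/2$, and data processing for this event gives $J\ge\frac12\ln(1/p_e)-\ln2$. Thus $p_e\ge\frac14e^{-2J}$. \hfill$\blacksquare$

\end{document}
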